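\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\S{\mathfrak{S}}
\def\N{\mathbb{N}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\mprec}{\stackrel{\,m}{\prec}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of Shirokov's bound for Schur concave functions under partial majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a Schur concave function of a quantum state and let $f(\rho)$ be finite. A theorem of Shirokov \cite{Sh} bounds $f(\rho)-f(\sigma)$ from above for all states $\sigma$ that are $m$-partially majorized by $\rho$ and lie within trace distance $\varepsilon$ of it. It also states that the bound is attained for suitable $\rho$, is monotone in $m$ and $\varepsilon$, and, under a lower semicontinuity condition on $f$, vanishes as $\min\{\varepsilon,1/m\}\to0$.

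We give a short self-contained proof of the whole theorem. The bound comes from one operator inequality. The other claims are read off from explicit expressions for the sums of the largest eigenvalues of the comparison state and for its distance from $\rho$.

For states with finite von Neumann entropy, we also determine when the entropy bound is exact. The proof carries over to discrete probability distributions.
\end{abstract}

\tableofcontents

\section{Introduction}

For a state $\rho$ on a Hilbert space $\H$, let $K_k(\rho)$ be the sum of its $k$ largest eigenvalues, counted with multiplicity. The majorization relation $\sigma\prec\rho$ means that
\begin{equation}\label{maj}
K_k(\sigma)\leq K_k(\rho)
\end{equation}
for all $k\in\N$. A function $f$ is \emph{Schur concave} when $\sigma\prec\rho$ implies $f(\rho)\leq f(\sigma)$. The von Neumann, R\'enyi and Tsallis entropies are standard examples.

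If (\ref{maj}) is known only for $k\leq m$, one says, following \cite{FCB}, that $\sigma$ is \emph{$m$-partially majorized} by $\rho$ and writes $\sigma\mprec\rho$. The difference $f(\rho)-f(\sigma)$ can then be positive, and one wants to know how large it can be. Shirokov \cite[Theorem 1]{Sh} constructed a state $\rho_{m,\varepsilon}$ such that
$$
\sigma\mprec\rho,\quad \tfrac12\|\rho-\sigma\|_1\leq\varepsilon
\qquad\Longrightarrow\qquad
f(\rho)-f(\sigma)\leq f(\rho)-f(\rho_{m,\varepsilon})
$$
for every Schur concave $f$ with finite $f(\rho)$. His theorem also describes the optimality, monotonicity and limiting behaviour of this bound.

The proof in \cite{Sh} has three stages. Mirsky's inequality reduces the problem to spectra. A construction from the proof of Lemma 2 in \cite{FCB} then replaces $\sigma$ by a state in an auxiliary set $T_m(\rho)$. Finally, $\rho_{m,\varepsilon}$, which is defined by several cases, is compared with the states of that set. The proof given here needs neither Mirsky's inequality, nor the replacement of $\sigma$, nor the auxiliary sets. It treats all ranks of $\rho$ and all $m$ and $\varepsilon$ together.

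The case without partial majorization ($m=0$) is older. Ho and Yeung \cite{HY} minimized the Shannon entropy over a total variation ball. In finite dimensions, Horodecki, Oppenheim and Sparaciari \cite{HOS} and Hanson and Datta \cite{HD} found a greatest element of such a ball in the majorization order. From \cite{HOS} we take the idea of describing this element by its partial sums. For $m>0$ there is an extra difficulty: the eigenvalues defined by the corresponding partial sums need not come in decreasing order. We observe that only one of them can be out of place, so they can be sorted explicitly.

In Section 3, we bound $K_k(\sigma)$ for all admissible states $\sigma$.

In Section 4, we define $\rho_{m,\varepsilon}$ by taking these bounds as its partial sums and prove the theorem. No external result beyond the spectral theorem is used up to this point.

In Sections 5 and 6, which the proof does not depend on, we consider the von Neumann entropy and probability distributions. Section 7 is a summary.

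\section{Preliminaries}

As in \cite{Sh}, the space $\H$ is separable and infinite-dimensional, and $\S(\H)$ is the set of states on $\H$ with the trace norm topology. Functions on $\S(\H)$ may take infinite values. We put
$$
U_\varepsilon(\rho)\doteq\left\{\sigma\in\S(\H)\,\middle|\,\tfrac12\|\rho-\sigma\|_1\leq\varepsilon\right\}.
$$
The parameter $m$ runs over $\N_0\doteq\{0\}\cup\N$. For $m=0$ the condition $\sigma\mprec\rho$ is empty and $1/m$ means $+\infty$.

The positive part of a real number or of a bounded self-adjoint operator $A$ is denoted by $[A]_+$, so that $A\leq[A]_+$. The difference of two states has zero trace, and hence $\Tr[\sigma-\rho]_+=\frac12\|\rho-\sigma\|_1$.

We fix a state
\begin{equation}\label{rho}
\rho=\sum_{i=1}^{+\infty}p_i|\varphi_i\rangle\langle\varphi_i|,\qquad p_1\geq p_2\geq\dots\geq0,
\end{equation}
where the vectors $\varphi_i$ are orthonormal and zero eigenvalues are allowed. Let $P_k\doteq p_1+\dots+p_k$, $P_0\doteq0$ and $d_k\doteq1-P_k$. For $\varepsilon\in[0,1]$ and $k\in\N$ let
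\begin{equation}\label{a}
a_k\doteq\min\{p_k+\varepsilon,\,d_{k-1}\}=p_k+\min\{\varepsilon,d_k\}.
\end{equation}

\textbf{Note:} By (\ref{a}), $a_k\geq p_k$, and $a_k$ is non-increasing in $k$ and nondecreasing in $\varepsilon$.

\section{Partial majorization and sums of eigenvalues}

The two conditions on $\sigma$ are used only through the following estimate.

\begin{proposition}\label{prop}
Let $\rho$ be the state (\ref{rho}), $m\in\N_0$ and $\varepsilon\in[0,1]$. If $\sigma\in U_\varepsilon(\rho)$ and $\sigma\mprec\rho$, then
\begin{equation}\label{L}
K_k(\sigma)\leq L_k\doteq
\begin{cases}
P_k&\text{if }k\leq m,\\
\min\{P_k+\varepsilon,1\}&\text{if }k>m.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
For $k\leq m$ this is the hypothesis $\sigma\mprec\rho$. For $k>m$, take a projector $\Pi$ of rank $k$ with $\Tr\,\Pi\sigma=K_k(\sigma)$. Since
$$
\sigma\leq[\sigma-\rho]_++[\rho-p_kI]_++p_kI,
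$$
we have
$$
K_k(\sigma)\leq\Tr[\sigma-\rho]_++\Tr[\rho-p_kI]_++kp_k
\leq\varepsilon+(P_k-kp_k)+kp_k=P_k+\varepsilon.
$$
Also $K_k(\sigma)\leq\Tr\,\sigma=1$.
\end{proof}

\textbf{Note:} This computation is the usual proof of Ky Fan's maximum principle \cite{Fan}, with one extra term. For finite probability distributions and $m=0$, the estimate (\ref{L}) appears in the proof of Lemma 1 in \cite{HOS}.

\section{Main theorem}

The numbers $L_k$ in (\ref{L}) start from $L_0=0$, do not decrease, and tend to $1$. So their increments form a probability distribution, and we define
\begin{equation}\label{def}
\rho_{m,\varepsilon}\doteq\sum_{i=1}^{+\infty}r_i|\varphi_i\rangle\langle\varphi_i|,\qquad r_i\doteq L_i-L_{i-1}.
\end{equation}
This is the state introduced in \cite{Sh}; see Remark \ref{same} below. The next statement contains Theorem 1 of \cite{Sh} and also its version without the finiteness of $f(\rho)$, which is Theorem 2 there.

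\begin{theorem}\label{main}
Let $f$ be a Schur concave function on $\S(\H)$, let $\rho$ be the state (\ref{rho}), and let $m\in\N_0$ and $\varepsilon\in[0,1]$.

\smallskip
{\rm A)} The inequality
\begin{equation}\label{inf}
\inf\left\{f(\sigma)\,\middle|\,\sigma\in U_\varepsilon(\rho),\ \sigma\mprec\rho\right\}\geq f(\rho_{m,\varepsilon})
\end{equation}
holds. Hence, if $f(\rho)$ is finite,
\begin{equation}\label{sup}
\sup\left\{f(\rho)-f(\sigma)\,\middle|\,\sigma\in U_\varepsilon(\rho),\ \sigma\mprec\rho\right\}\leq f(\rho)-f(\rho_{m,\varepsilon}).
\end{equation}

{\rm B)} The relation $\rho_{m,\varepsilon}\mprec\rho$ holds if and only if $m=0$ or
\begin{equation}\label{crit}
\min\{p_{m+1}+\varepsilon,\,d_m\}\leq p_m.
\end{equation}
In that case (\ref{inf}) is an equality, and so is (\ref{sup}) when $f(\rho)$ is finite. For every $m\in\N$ there is a state $\rho$ that satisfies (\ref{crit}) for all $\varepsilon$ and has $\rho_{m,\varepsilon}\neq\rho$ for all $\varepsilon>0$.

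\smallskip
{\rm C)} The value $f(\rho_{m,\varepsilon})$ is at most $f(\rho)$. It is non-increasing in $\varepsilon$ and nondecreasing in $m$.

\smallskip
{\rm D)} The value $f(\rho_{m,\varepsilon})$ tends to $f(\rho)$ as $\min\{\varepsilon,1/m\}\to0$ under either of the following assumptions:
\begin{enumerate}
\item[\rm a)] $f$ is lower semicontinuous on $\S(\H)$;
\item[\rm b)] $\liminf_n f(\vartheta_n)\geq f(\rho)$ whenever states $\vartheta_n\succ\rho$ converge to $\rho$.
\end{enumerate}

Thus, for finite $f(\rho)$, the right-hand side of (\ref{sup}) is nondecreasing in $\varepsilon$ and non-increasing in $m$, and under {\rm a)} or {\rm b)} it tends to zero as $\min\{\varepsilon,1/m\}\to0$.
\end{theorem}

\begin{proof}
A) If $\sigma\in U_\varepsilon(\rho)$ and $\sigma\mprec\rho$, then Proposition \ref{prop} gives
$$
K_k(\sigma)\leq L_k=r_1+\dots+r_k\leq K_k(\rho_{m,\varepsilon})\qquad\text{for all }k.
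$$
So $\sigma\prec\rho_{m,\varepsilon}$, and $f(\sigma)\geq f(\rho_{m,\varepsilon})$.

The other claims follow from identities (\ref{K}) and (\ref{dist}) of Lemma \ref{lem} below.

B) Let $m\geq1$. By (\ref{K}), $\rho_{m,\varepsilon}\mprec\rho$ means that $a_{m+1}\leq p_k$ for all $k\leq m$, which is (\ref{crit}). By (\ref{dist}), $\rho_{m,\varepsilon}$ always lies in $U_\varepsilon(\rho)$. So if $\rho_{m,\varepsilon}\mprec\rho$, the infimum in (\ref{inf}) is attained at $\rho_{m,\varepsilon}$. For the example take
$$
p_1=\dots=p_m=\frac1{m+1},\qquad p_{m+1}=p_{m+2}=\frac1{2(m+1)}.
$$
Then $d_m=p_m$ gives (\ref{crit}), and $d_{m+1}>0$ makes the distance (\ref{dist}) positive for $\varepsilon>0$.

C) The right-hand side of (\ref{K}) is at least $P_k$. By the note after (\ref{a}), it can only grow when $\varepsilon$ increases or $m$ decreases. Hence
$$
\rho\prec\rho_{m,\varepsilon}\prec\rho_{m',\varepsilon'}\qquad\text{for }m'\leq m,\ \varepsilon'\geq\varepsilon,
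$$
and it remains to apply $f$.

D) Let $\min\{\varepsilon_n,1/m_n\}\to0$ and $\vartheta_n\doteq\rho_{m_n,\varepsilon_n}$. Since $d_k\to0$, identity (\ref{dist}) shows that $\vartheta_n\to\rho$. We have just seen that $\vartheta_n\succ\rho$. So either assumption gives $\liminf_nf(\vartheta_n)\geq f(\rho)$, while $f(\vartheta_n)\leq f(\rho)$ by C).
\end{proof}

\begin{lemma}\label{lem}
For all $m\in\N_0$, $\varepsilon\in[0,1]$ and $k\in\N$,
\begin{equation}\label{K}
K_k(\rho_{m,\varepsilon})=P_{k-1}+\max\{p_k,a_j\},\qquad j\doteq\max\{k,m+1\},
\end{equation}
and
\begin{equation}\label{dist}
\tfrac12\|\rho_{m,\varepsilon}-\rho\|_1=\min\{\varepsilon,d_{m+1}\}.
\end{equation}
\end{lemma}

\begin{proof}
Taking differences in (\ref{L}), we get
$$
r_i=p_i\ \ (i\leq m),\qquad r_{m+1}=a_{m+1},\qquad r_i=\min\{p_i,[d_{i-1}-\varepsilon]_+\}\ \ (i>m+1).
$$
So the sequence $\{r_i\}$ with the term $r_{m+1}$ deleted is non-increasing, and $r_{m+1}\geq p_{m+1}\geq r_{m+2}$.

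For $k>m$, the $k$ largest terms are therefore the first $k$ terms. Their sum is $L_k=P_{k-1}+a_k$, and $a_k\geq p_k$. For $k\leq m$, the $k$ largest terms are $p_1,\dots,p_{k-1}$ and the greater of $p_k$ and $a_{m+1}$. This proves (\ref{K}).

The distributions $\{r_i\}$ and $\{p_i\}$ satisfy $r_i\leq p_i$ for $i\neq m+1$. Hence $\frac12\sum_i|r_i-p_i|=a_{m+1}-p_{m+1}$, which is (\ref{dist}) by (\ref{a}).
\end{proof}

\begin{remark}\label{same}
\textbf{(agreement with the definition in \cite{Sh})}
Let $n=\rank\rho\leq+\infty$. If $\varepsilon=0$ or $m\geq n-1$, then $L_k=P_k$ for all $k$, so (\ref{def}) gives $\rho$, as in \cite{Sh}. Otherwise, \cite{Sh} prescribes one of three sequences, continued by zeros:
\begin{itemize}
\item $(p_1,\dots,p_m,d_m)$ if $\varepsilon\geq d_{m+1}$;
\item $(p_1,\dots,p_m,p_{m+1}+\varepsilon,p_{m+2},\dots,p_{n-1},p_n-\varepsilon)$ if $n<+\infty$ and $\varepsilon\leq p_n$;
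\item $(p_1,\dots,p_m,p_{m+1}+\varepsilon,p_{m+2},\dots,p_{\ell-1},p_\ell+d_\ell-\varepsilon)$ in the remaining case, where $\ell=\min\{k\,|\,d_k\leq\varepsilon\}$.
\end{itemize}
Put $\ell=m+1$ in the first case and $\ell=n$ in the second. In all three cases the $k$-th partial sum is $P_k$ for $k\leq m$, is $P_k+\varepsilon\leq1$ for $m<k<\ell$, and is $1\leq P_k+\varepsilon$ for $k\geq\ell$. So it equals $L_k$.
\end{remark}

\begin{remark}\label{order}
The sequence $\{r_i\}$ can be out of order. For the spectrum $(\frac13,\frac13,\frac13)$ with $m=1$ and $\varepsilon=\frac16$, it is $(\frac13,\frac12,\frac16)$. This is why claim C) uses (\ref{K}) rather than the monotonicity of $L_k$. The same example, with $\sigma=\rho_{m,\varepsilon}$, shows that the intermediate inequality (22) in the proof of Lemma 2 in \cite{Sh} can fail for $k\leq m$. That lemma plays no role here.
\end{remark}

\begin{remark}
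Remark 2 in \cite{Sh} already points out that the relation $\sigma\prec\rho_{m,\varepsilon}$ implies (\ref{sup}), but for $\varepsilon<1$ it derives this relation from the two lemmas of that paper. The sufficiency of (\ref{crit}), written as two cases, and the limit argument in D) are also taken from \cite{Sh}.
\end{remark}

\section{Application to the von Neumann entropy}

For the von Neumann entropy $S(\rho)=-\Tr\rho\ln\rho$, identity (\ref{K}) also shows when the bound is exact. We use the strengthened Schur concavity of Ho and Verd\'u \cite{HV} combined with Pinsker's inequality, in the form given in \cite[Section 3.2, Remark 1]{Disc}: if $\sigma\prec\tau$, then
\begin{equation}\label{HV}
S(\sigma)\geq S(\tau)+\tfrac12\Bigl(\sum_i|t_i-q_i|\Bigr)^2,
\end{equation}
where $\{q_i\}$ and $\{t_i\}$ are the spectra of $\sigma$ and $\tau$ in non-increasing order.

\begin{proposition}\label{ent}
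Let the state (\ref{rho}) have finite entropy, and let $m\in\N$, $\varepsilon\in[0,1]$ and $\delta\doteq[a_{m+1}-p_m]_+$. Then
$$
\sup\left\{S(\rho)-S(\sigma)\,\middle|\,\sigma\in U_\varepsilon(\rho),\ \sigma\mprec\rho\right\}\leq S(\rho)-S(\rho_{m,\varepsilon})-2\delta^2.
$$
In particular, (\ref{sup}) with $f=S$ is an equality if and only if (\ref{crit}) holds.
\end{proposition}

\begin{proof}
An admissible state $\sigma$ is majorized by $\tau=\rho_{m,\varepsilon}$, and (\ref{K}) gives
$$
K_m(\tau)-K_m(\sigma)\geq K_m(\tau)-P_m=\delta.
$$
Both spectra sum to $1$, so $\sum_i|t_i-q_i|\geq2\delta$, and (\ref{HV}) yields the bound. If (\ref{crit}) fails, then $\delta>0$ and (\ref{sup}) is strict, since $0\leq S(\tau)\leq S(\rho)<+\infty$. If (\ref{crit}) holds, Theorem \ref{main}B applies.
\end{proof}

\begin{example}
The Gibbs state of an oscillator with mean number of quanta $N>0$ has $p_i=(1-q)q^{i-1}$ and $d_m=q^m$, where $q=N/(N+1)$. So for $m\in\N$ the entropy bound computed for this state in \cite[Example 2]{Sh} is the exact supremum if and only if
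$$
N\leq1\qquad\text{or}\qquad\varepsilon\leq(1-q)^2q^{m-1}.
$$
\end{example}

\section{Applications to probability distributions}

Theorem \ref{main} also holds for Schur concave functions of probability distributions on a finite or countable set, with the total variation distance in place of the trace distance. The example in claim B) then needs at least $m+2$ outcomes; with fewer, the transformation (\ref{def}) is the identity and the bound is trivially exact.

To see this, list the positive probabilities as $p_1\geq p_2\geq\dots$, adding zeros if the list is finite. The formulae for $r_i$ in the proof of Lemma \ref{lem} show that $r_i=0$ whenever $p_i=0$. So $\{r_i\}$ is a distribution on the same outcomes. Proposition \ref{prop} applies to distributions viewed as diagonal states, and the rest of the proof involves only the sequences $\{p_i\}$ and $\{r_i\}$.

\section{Concluding remarks}

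The constraints on $\sigma$ give upper bounds $L_k$ on its eigenvalue sums, and Shirokov's state $\rho_{m,\varepsilon}$ has exactly these bounds as its partial sums. This proves the inequality. Putting the single eigenvalue $r_{m+1}$ in its place gives (\ref{K}), from which optimality, monotonicity and, under assumption a) or b), convergence follow with the help of (\ref{dist}).

When (\ref{crit}) fails, $\rho_{m,\varepsilon}$ is not itself admissible. We do not determine the exact value of the supremum in (\ref{sup}) in that case.

\end{document}
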